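# The Number of Euler Spirals in Curves of Nearly Minimax Spirality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar curves of given length, with given endpoints, end tangents and end curvatures, that minimize the maximum modulus of the arc-length derivative of curvature. No bound is imposed on the curvature itself. We ask how many arcs (Euler spirals, circular arcs and line segments) must be joined in order to come within a factor $1+\varepsilon$ of the optimum. Let $K\ge1$ and $0<\varepsilon\le1$. For end data that admit a minimizer of total absolute curvature at most $K$, we prove that the worst-case number lies between
$$\max\{K/(\pi(1+\varepsilon)),\,\gamma\ln(1/\varepsilon)\}-C\quad\text{and}\quad\max\{K/\pi,\,\gamma\ln(1/\varepsilon)\}+C .$$
Here $C$ is an absolute constant, and $\gamma=0.2820\ldots$ is given explicitly by Fuller's problem. The number is thus determined up to an additive constant when $\varepsilon K\le1$. No fixed number of arcs guarantees any fixed approximation factor for all data. The logarithmic lower bound holds on an open set of data, where it applies to the number of curvature extrema of any nearly optimal curve.

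**Key words.** Minimax spirality, Euler spirals, Clothoid splines, Optimal control, Chattering, Lower bounds.

**AMS subject classifications.** Primary 49J15, 49K15; Secondary 41A15, 65D17.

## 1 Introduction

In the terminology of Kaya, Noakes and Schrader [8], the *spirality* of a planar curve is the derivative $\dot\kappa$ of its signed curvature with respect to arc length $t$. We are concerned with their problem in the case of unconstrained curvature. Identifying the plane with $\mathbb C$, it reads
$$
\text{(P)}\quad\left\{\begin{array}{rl}
\min & b(z):=\operatorname*{ess\,sup}_{[0,t_f]}|\dot\kappa|\\[1mm]
\text{s.t.}& z\in W^{3,\infty}(0,t_f;\mathbb C),\quad |\dot z|=1,\\[1mm]
& z(0)=z_0,\quad \dot z(0)=v_0,\quad \kappa(0)=\kappa_0,\\[1mm]
& z(t_f)=z_f,\quad \dot z(t_f)=v_f,\quad \kappa(t_f)=\kappa_f .
\end{array}\right.
$$
We call the prescribed quantities, including the length $t_f$, the *data*, and we write $b^*$ for the optimal value. By the Arzelà–Ascoli theorem, a minimizer exists whenever a feasible curve does.

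A *spline with $N$ arcs* is a curve for which $\dot\kappa$ is constant on each of $N$ consecutive intervals. Each arc is then an Euler spiral, a circular arc or a line segment. Let $N(K,\varepsilon)$ be the least $N$ with the following property:

> Whenever Problem (P) has a minimizer with $\int_0^{t_f}|\kappa|\,dt\le K$, it has a feasible spline with at most $N$ arcs and $b\le(1+\varepsilon)b^*$.

The spline must match all the data exactly. Our aim is to determine $N(K,\varepsilon)$.

### 1.1 Related problems and relevance

Dubins [5] proved that shortest curves of bounded curvature have at most three arcs, and the curves of minimax curvature in [7] have a similarly short description. For Problem (P), it is shown in [8] that a minimizer with $b^*>0$ is built from Euler spirals unless it chatters, but the number of spirals is left open. The examples there have four spirals, five spirals, and in one instance apparently infinitely many. That instance is replaced by a spline with seven arcs, without an estimate of the loss. Track and road designers likewise work with few arcs, such as the three-clothoid interpolants of Bertolazzi and Frego [1]. The quantity $N(K,\varepsilon)$ measures the best that any such method can guarantee.

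For shortest curves with a bound on $|\dot\kappa|$, chattering was studied by Boissonnat, Cérézo and Leblond [2] and by Sussmann [10]. Degtiariova-Kostova and Kostov [4] proved that it is generic when the endpoints are far apart. In [9] they constructed, for distant endpoints, paths whose length is within an additive constant of the optimum.

The closest quantitative results are those of Zelikin [11] and of Zelikin and Zelikina [13]. For small perturbations of Fuller's problem [6], they show that the cost of truncating a chattering control is exponentially small in the number of switchings retained. Exponential convergence for one chattering trajectory is therefore a known phenomenon. Caponigro, Ghezzi, Piccoli and Trélat [3] obtain convergence rates for general systems by penalizing total variation. Zhu, Trélat and Cerf [14] study controls with a fixed number of switchings numerically. What we add is an upper bound that is uniform over all data, together with matching lower bounds that hold for all splines.

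### 1.2 Contribution

Define
$$
\xi=\Big(\frac{\sqrt{33}-1}{24}\Big)^{1/2}\approx0.4446,\qquad
q=\Big(\frac{1-2\xi}{1+2\xi}\Big)^{1/2}\approx0.2421,\qquad
\gamma=\frac{2}{5\ln(1/q)}\approx0.2820 .
$$
We prove in Theorem 4 that, for $K\ge1$ and $0<\varepsilon\le1$,
$$
N(K,\varepsilon)=\max\Big\{\frac K\pi,\ \gamma\ln\frac1\varepsilon\Big\}+O(1+\varepsilon K),
$$
with an absolute implied constant.

The two terms combine as a maximum because of a dichotomy (Theorem 1). Either a minimizer is itself a spline with at most $K/\pi+C$ arcs, or it can be replaced by a spline with at most $\gamma\ln(1/\varepsilon)+C$ arcs, however large $K$ is. Two examples show that neither coefficient can be lowered (Theorems 2 and 3).

Two ideas in the proof are borrowed. Rescaling near a singular arc and studying the resulting switching map is the method of Zelikin and Borisov [12], and monotone functions like $W$ in Section 3.2 are familiar in chattering theory. Rearranging an optimal curve so as to contradict the maximum principle is used for minimax curvature in [7].

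Section 2 records the optimality conditions. Section 3 counts the arcs of a minimizer at each scale. Section 4 constructs the splines and the two examples, and Section 5 lists what remains open.

## 2 Reformulation and Maximum Principle

Unless stated otherwise, $C,c>0$ and the constants in $O(\cdot)$ are absolute. They may change from line to line.

### 2.1 Reformulation

Write $\dot z=e^{i\theta}$, $\kappa=\dot\theta$ and $u=\dot\kappa$. The angle $\theta(t_f)$ is prescribed only modulo $2\pi$. Prescribing $z_f-z_0$ amounts to prescribing
$$
J=\int_0^{t_f}(1-\cos\theta)\,dt,\qquad Y=\int_0^{t_f}\sin\theta\,dt .
$$
If $b^*=0$, a minimizer is a single arc. Otherwise we dilate so that $b^*=1$. This changes neither the total absolute curvature nor the ratios $b/b^*$. Rotations, the reflection $\theta\mapsto-\theta$ and the time reversal $\theta(t)\mapsto\theta(t_f-t)$ take minimizers to minimizers for the transformed data.

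The *excess* of an interval $I$ is length minus chord:
$$
\operatorname{ex}(I)=|I|-\Big|\int_Ie^{i\theta}dt\Big|\ge0 .
$$
By the triangle inequality, $\operatorname{ex}(I)\ge\sum_j\operatorname{ex}(I_j)$ for non-overlapping intervals $I_j\subset I$.

### 2.2 Maximum principle for Problem (P)

**Lemma 1 (Multipliers).** *Every minimizer with $b^*=1$ has a multiplier, that is, a pair $p\in\mathbb C$, $\psi\in C^3[0,t_f]$ with $\psi\not\equiv0$ and*
$$
\ddot\psi=-\operatorname{Im}(\bar p\,e^{i\theta}),\qquad u\psi=|\psi|\quad\text{a.e.}
$$
*In particular, $|u|=1$ almost everywhere on $\{\kappa\ne0\}$.*

*Proof.* This is Pontryagin's principle as written in [8, Section 2.2], with $\psi=-\lambda_4$ and $p=-(\lambda_1+i\lambda_2)$. If $\psi\equiv0$, the adjoint equations there give $\lambda_3\equiv0$, then $p=0$ because $\theta$ is not constant, and finally $\lambda_0=0$ and $\lambda_5\equiv0$. This contradicts nontriviality.

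If $p=0$, then $\psi$ is affine and has at most one zero. If $p\neq0$, then $(\ddot\psi,\dddot\psi)\ne0$ wherever $\kappa\ne0$, so the zeros of $\psi$ there are isolated. $\square$

When $p=0$ the minimizer has at most two arcs. We therefore assume $p\ne0$, and we rotate the curve and scale the multiplier to get $p=1$:
$$
\dot\theta=\kappa,\qquad\dot\kappa=u,\qquad\ddot\psi=-\sin\theta,\qquad |u|\le1,\qquad u\psi=|\psi| .\tag{1}
$$
Differentiation shows that
$$
E=1-\cos\theta+\kappa\dot\psi-|\psi|\tag{2}
$$
is constant. We measure the local scale of a solution by
$$
\nu=\max\{|\kappa|,\ |\sin\theta|^{1/2},\ |\dot\psi|^{1/3},\ |\psi|^{1/4}\}.
$$
Where $\nu>0$, an entry attaining the maximum has derivative at most $1$ in modulus. Hence $\nu$ is $1$-Lipschitz. A *switching* is a time at which $u$ jumps between $-1$ and $1$.

**Lemma 2 (Uniqueness).** *Let $\tilde\theta$ be a minimizer for the same data as $\theta$, with $\tilde\theta=\theta$ on $[0,t_1]$. Suppose that some subinterval of $[0,t_1]$ on which $\cos\theta>0$ contains three switchings. Then every multiplier of $\tilde\theta$ is a positive multiple of $(1,\psi)$ on $[0,t_1]$. Moreover, $\tilde\theta=\theta$ on any interval $[t_1,t']$ on which $\nu>0$.*

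*Proof.* Let $(p_1+ip_2,\tilde\psi)$ be a multiplier of $\tilde\theta$. The function $\tilde\psi-p_1\psi$ vanishes at the three switchings, and its second derivative on $[0,t_1]$ is $p_2\cos\theta$. Rolle's theorem gives $p_2=0$, and hence $\tilde\psi=p_1\psi$ on $[0,t_1]$. If $p_1=0$, then $\tilde\psi$ is affine and so vanishes identically. Thus $p_1\neq0$, and $u\tilde\psi=|\tilde\psi|$ forces $p_1>0$. Normalize $p_1=1$.

Where $\nu>0$, the vector $(\psi,\dot\psi,\ddot\psi,\dddot\psi)=(\psi,\dot\psi,-\sin\theta,-\kappa\cos\theta)$ is nonzero. It therefore determines the sign of $\psi$, and so the control, for a short time afterwards. Two solutions of (1) cannot separate at such a point. $\square$

**Lemma 3 (Short Intervals).** *For a solution of (1), let $I$ be a compact interval on which $\theta$ varies by less than $\pi$, and suppose that $|I|<\max_I\nu$. Then $\psi$ has at most three zeros in $I$, and*
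$$
\operatorname{ex}(I)\ge c|I|^5,\qquad\int_I(\theta-\theta_c)^2dt\ge c|I|^5\quad\text{for every constant }\theta_c .
$$

*Proof.* Suppose that $\psi$ has four zeros in $I$. Then $\dot\psi$ has a zero and $\sin\theta$ has two. At these two points $\theta$ takes the same value, so $\kappa$ has a zero as well. Successive integrations give $|\kappa|\le|I|$, $|\sin\theta|\le|I|^2$, $|\dot\psi|\le|I|^3$ and $|\psi|\le|I|^4$ on $I$. This contradicts $|I|<\max_I\nu$.

Consequently $\theta$ is a quadratic with leading coefficient $\pm\frac12$ on a subinterval of length $|I|/4$. This gives the second inequality. The first follows from it, since
$$
2|I|\operatorname{ex}(I)\ge|I|^2-\Big|\int_Ie^{i\theta}\Big|^2=\iint_{I^2}\big(1-\cos(\theta(t)-\theta(s))\big)\ge\frac2{\pi^2}\iint_{I^2}(\theta(t)-\theta(s))^2 .\qquad\square
$$

## 3 Counting the Arcs of Optimal Curves

Throughout this section, $\theta$ is a minimizer that satisfies (1) and has total absolute curvature $K$.

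### 3.1 Reduction to almost straight pieces

The first lemma uses global optimality. It says that a piece with small end curvatures cannot be much longer than its chord.

**Lemma 4 (Bounded Excess).** *Let $0<\rho\le2$, and let $I=[s_1,s_2]$ satisfy $|\kappa(s_1)|,|\kappa(s_2)|\le\rho$. Suppose that every tangent on $I$ makes an angle of at most $\rho^2$ with the chord; for $\rho=2$ this is no restriction. Then $\operatorname{ex}(I)\le C\rho^5$.*

*Proof.* For this proof, rotate so that $z(s_2)-z(s_1)$ is real and nonnegative. Then
$$
\operatorname{ex}(I)=\int_I(1-\cos\theta)\le\min\{|I|,\ \tfrac12\rho^4|I|\}.
$$
Suppose that $\operatorname{ex}(I)>C_0\rho^5$, where $C_0$ is a large constant. Then $|I|>2C_0\rho$. We replace the curve on $I$ by four pieces, each with $|u|\le\frac12$, which meet at $\theta=\kappa=0$.

Represent the two end angles by numbers in $[-\rho^2,\rho^2]$. On the first piece, let $\theta$ be the cubic that takes the initial value of $(\theta,\kappa)$ to $(0,0)$ in length $C_1\rho$. On the last piece, let it be the cubic that takes $(0,0)$ to the terminal value in the same length. For a large constant $C_1$ both have $|u|\le\frac12$. They also have $|\theta|\le C\rho^2$, so their vertical displacement is $O(\rho^3)$.

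The second piece is $\theta=B\sin^2(\pi t/h)$, $0\le t\le h=C_2\rho$, with $|B|\le\rho^2/4$. Its vertical displacement is odd and continuous in $B$, and is at least $hB/4$ for $B\ge0$. For a large constant $C_2$ it has $|u|\le\frac12$, and $B$ can be chosen to cancel the vertical displacement of the two cubic pieces.

These three pieces have total length $O(\rho)$. They contribute an amount $J'=O(\rho^5)$ to $\int(1-\cos\theta)$. For large $C_0$, the remaining length $\ell$ is at least $\frac23|I|$, and $0<\operatorname{ex}(I)-J'\le\frac32\ell$.

Fix a smooth function $\chi$ with compact support in $(0,1)$ such that $|\chi|\le1$, $\chi(1-s)=-\chi(s)$ and $\int_0^1(1-\cos\pi\chi)\ge\frac32$. The third piece is $\theta=A\chi(t/\ell)$, $0\le t\le\ell$. It has no vertical displacement. By continuity we can choose $A\in(0,\pi]$ with
$$
\ell\int_0^1(1-\cos A\chi)=\operatorname{ex}(I)-J' .
$$
Then $A^2\le C\operatorname{ex}(I)/\ell\le C\rho^4$. On this piece, therefore, $|u|\le C\rho^2/\ell^2\le\frac12$ if $C_0$ is large.

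The modified curve is feasible and has $|u|\le1$, so it is a minimizer. Its third piece is not straight and has $|u|\le\frac12$, contrary to Lemma 1. $\square$

Fix $\delta=1/10$. A *window* is a compact interval on which $\nu\le\delta$ and $\cos\theta>0$. On a window we subtract a multiple of $2\pi$ from $\theta$, so that $|\theta|\le2\nu^2$. Then (2) gives
$$
|E|\le3\nu(t)^4\quad\text{at every point of a window.}\tag{3}
$$

**Lemma 5 (Reduction to Windows).** *At least one of the following holds.*

*(i) The minimizer is a spline with at most $K/\pi+C$ arcs.*

*(ii) There are at most $C$ non-overlapping windows, outside which the minimizer consists of at most $C$ arcs.*

*Proof.* Let the *core* be the smallest interval containing $\{|\kappa|\le1\}$; it may be empty. Its excess is at most $C$, by Lemma 4 with $\rho=2$.

*Step 1: the curvature is bounded on the core.* Suppose that $|\kappa(t)|=M>2$ at a point of the core. Then $|\kappa|\ge M/2>1$ on $I=[t,t+M/2]$, so $I$ lies in the core. Integration by parts gives $|\int_Ie^{i\theta}|\le6/M$. Hence $M/2-6/M\le C$. Let $M_0\ge1$ be the resulting absolute bound for $|\kappa|$ on the core.

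*Step 2: subdivision of the core.* Put $h=\min\{\delta/2,1/M_0\}$. Divide the core into intervals with lengths between $h/2$ and $h$, or leave it whole if it is shorter. By Lemma 3, each interval on which $\max\nu>\delta$ contains at most three zeros of $\psi$. If its length is at least $h/2$, it also has excess at least $c$. There are thus at most $C$ such intervals.

The other intervals merge into at most $C$ intervals on which $\nu\le\delta$. On each of them $\cos\theta$ has constant sign. Those with $\cos\theta>0$ are the windows in (ii).

*Step 3: an interval with $\nu\le\delta$ and $\cos\theta<0$ has at most $C$ arcs.* Let $\vartheta$ be the difference between $\theta$ and the nearest odd multiple of $\pi$. On a subinterval where $\theta$ is strictly monotone, $\ddot\psi$ has at most one zero, so $\psi$ has at most three. It is therefore enough to treat $[s_1,s_2]$, where $s_1<s_2$ are the first and last zeros of $\kappa$ in the interval. By (2),
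$$
2-E=1-\cos\vartheta-\kappa\dot\psi+|\psi| .
$$
At a zero of $\kappa$, the right-hand side is at least $\vartheta^2/4$. So we may write $2-E=r^4$ with $r\ge0$. The extrema of $\vartheta$ on $[s_1,s_2]$ occur at zeros of $\kappa$, so $|\vartheta|\le2r^2$ there.

If $r=0$, this piece is a line segment. If $r>0$, the same identity gives $r^4\le3\nu^4$, so $\nu>r/2$ throughout. Lemma 4 with $\rho=2r$ gives $\operatorname{ex}([s_1,s_2])\le Cr^5$. By Lemma 3, every subinterval of length $r/2$ has excess at least $cr^5$ and contains at most three zeros of $\psi$. Hence $s_2-s_1\le Cr$, and $\psi$ has at most $C$ zeros in $[s_1,s_2]$.

*Step 4: outside the core.* There remain at most two intervals, on each of which $|\kappa|\ge1$. If one of them has total absolute curvature $K'$, then $\sin\theta$ has at most $K'/\pi+1$ zeros in it, and $\psi$ has at most $K'/\pi+3$. This proves (i) when Step 2 produces no window.

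If there is a window, then $E<10^{-3}$ by (3). Consider one of the outer intervals. By reflection assume $\kappa\ge1$, and use $\theta$ as the independent variable. From (1) and (2),
$$
\frac{d}{d\theta}\Big(\frac\psi\kappa\Big)=\frac{E-(1-\cos\theta)}{\kappa^3},\qquad\Big|\frac{d(\kappa^2)}{d\theta}\Big|\le2 .
$$
On a $\theta$-interval of length between $1$ and $2$, the weight $\kappa^{-3}$ varies by a factor of at most $5^{3/2}<12$. The mean of $1-\cos\theta$ there is at least $1-2\sin\frac12>0.04$. So $\psi/\kappa$ strictly decreases across every such interval, and hence across every $\theta$-interval of length at least $1$.

All zeros of $\psi$ in the outer interval thus lie in a $\theta$-interval of length $1$. There $\sin\theta$ has at most one zero, so $\psi$ has at most three. This proves (ii). $\square$

### 3.2 Switchings inside a window

On a window define $W=\theta\dot\psi-\kappa\psi$. Then
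$$
\dot W=-\theta\sin\theta-|\psi|\le-\tfrac12\theta^2,\qquad|W|\le3\nu^5 .\tag{4}
$$
The window splits into the consecutive sets $\{W>0\}$, $\{W=0\}$ and $\{W<0\}$, any of which may be empty. If the middle set has positive length, then $\theta=\psi=0$ on it, and it is a line segment.

We call the closures of the first and third sets the *incoming* and *outgoing* parts. Time reversal exchanges them, so we state the results for an incoming part $[\omega_0,\omega]$. Note that $\nu>0$ on $[\omega_0,\omega)$.

**Lemma 6 (Geometric Decay).** *There is an absolute $\mu\in(0,1)$ with the following property. If $\omega_0\le t\le t'\le\omega$ and $[t,t']$ contains at least $n\ge0$ zeros of $\psi$, then*
$$
\nu(t')\le C\mu^n\nu(t),\qquad\omega-t\le C\nu(t).
$$

*Proof.* We may assume $t<\omega$. Put $\tau_0=t$ and $\tau_{j+1}=\tau_j+\nu(\tau_j)/2$, and cut the last step short if it would pass $\omega$. On the $j$th step, $\frac12\nu(\tau_j)\le\nu\le\frac32\nu(\tau_j)$. By Lemma 3, the step contains at most three zeros of $\psi$.

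For a complete step, Lemma 3 and (4) give
$$
W(\tau_j)\ge W(\tau_j)-W(\tau_{j+1})\ge c\,\nu(\tau_j)^5\ge\tfrac c3W(\tau_j).
$$
It follows that $c\,\nu(\tau_j)^5\le W(\tau_j)\le3(1-c/3)^j\nu(t)^5$. If there are infinitely many steps, then $\nu=W=0$ at their limit, which must be $\omega$. Both claims follow, the second by summing the step lengths. $\square$

We recall the solution of Fuller's problem [6; 12; 14, Section 1.3]. For each initial state $(\theta,\kappa)$, there is a unique minimizer of $\int_0^\infty\theta^2$ subject to $|\ddot\theta|\le1$. It reaches the origin in finite time and stays there. Until then its control is $\pm1$, and it switches exactly on the curve $\theta=-\xi\kappa|\kappa|$, to the value $-\operatorname{sgn}\kappa$. From one switching to the next, $\kappa$ is multiplied by $-q$.

The *model solution* is the Fuller minimizer that starts at $(\xi,-1)$, together with $\psi(s)=-\int_s^\infty(s'-s)\theta(s')\,ds'$. We compare it with the rescalings
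$$
\hat\theta(s)=R^{-2}\theta(\sigma+Rs),\qquad\hat\psi(s)=R^{-4}\psi(\sigma+Rs),\tag{5}
$$
which satisfy $\hat\theta''=u$ and $\hat\psi''=-R^{-2}\sin(R^2\hat\theta)$.

Let $m$ be a large integer. Consider the zeros of $\psi$ in the incoming part that have at least $m$ zeros of that part on each side. List them as $\sigma_0<\sigma_1<\cdots$, and put $k_n=|\kappa(\sigma_n)|$. This sequence, which may be empty, finite or infinite, is the *cascade* of the part. It omits at most $2m$ zeros.

**Lemma 7 (Cascades).** *The following hold for a sufficiently large absolute $m$.*

*(a) Each $\sigma_n$ is a simple zero, and $\nu(\sigma_n)=k_n$. On the four arcs after $\sigma_n$, the rescaling (5) with $\sigma=\sigma_n$ and $R=k_n$ is close to the model solution or its negative, both in $C^1$ and in its switching times. This distance and $k_n$ tend to zero as $m\to\infty$, uniformly over all minimizers.*

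*(b) For all indices $n,l$ of the cascade, $c\,q^{n-l}\le k_n/k_l\le C\,q^{n-l}$.*

*Proof.* (a) Take any sequence of minimizers and zeros $\sigma$ for which the numbers of zeros on both sides tend to infinity. Rescale with $R=\nu(\sigma)$. Then $R\to0$ by Lemma 6, and $\sigma-\omega_0\ge R$ by Lemma 3. By Lemma 6 again, $S=(\omega-\sigma)/R$ is bounded, the rescaled $\nu$ is bounded on $[-\frac12,S]$, and its value at $S$ tends to zero.

Pass to a subsequence along which $S$ converges, the states converge locally uniformly and the controls converge weakly-$*$. Extend the limit by zero. We obtain a compactly supported solution on $[-\frac12,\infty)$ of
$$
\ddot\theta=u,\qquad\ddot\psi=-\theta,\qquad|u|\le1,\qquad u\psi=|\psi| ,
$$
with $\psi(0)=0$ and $\nu(0)=1$. Here $\nu$ is defined with $\theta$ in place of $\sin\theta$.

If $\theta+w$ has the same initial state and a control $\tilde u$ with $|\tilde u|\le1$, then
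$$
\int\theta w=-\int\psi\ddot w=\int(|\psi|-\psi\tilde u)\ge0 .
$$
So the limit solves Fuller's problem. Its first integral $\frac12\theta^2+\kappa\dot\psi-|\psi|$ is zero.

Consider a zero of $\psi$ at which $\nu>0$. Either $\dot\psi\ne0$, or $\dot\psi=\theta=0$ and $\dddot\psi=-\kappa\ne0$. In both cases $\psi$ changes sign, so the point lies on the switching curve. There $|\theta|=\xi\kappa^2$ and $|\dot\psi|=\frac12\xi^2|\kappa|^3$. The zero is therefore simple, and $|\kappa|$ is the only entry that attains $\nu$.

Applying this at $s=0$ shows that the limit is $\pm$ the model solution for $s\ge0$. Simple zeros persist under $C^1$ convergence, and (a) follows.

(b) Put $q_n=k_{n+1}/k_n$ and $\xi_n=|\theta(\sigma_n)|/k_n^2$. By (a), these are close to $q$ and $\xi$. By reflection, suppose that $u=1$ on $[\sigma_n,\sigma_{n+1}]$. This arc has length $\tau=(1+q_n)k_n$. The quantity $\theta-\kappa^2/2$ is constant on it, so
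$$
\xi_n+q_n^2\xi_{n+1}=\tfrac12(1-q_n^2).\tag{6}
$$
From (2), $\dot\psi(\sigma_n)=\frac12\xi_n^2k_n^3-E/k_n+O(k_n^7)$. Integrating $\ddot\psi=-\theta+O(k_n^6)$ gives
$$
0=\psi(\sigma_{n+1})=\dot\psi(\sigma_n)\tau-\tfrac12\xi_nk_n^2\tau^2+\tfrac16k_n\tau^3-\tfrac1{24}\tau^4+O(k_n^8).
$$
With $\eta_n=k_n^4+|E|k_n^{-4}$, this becomes
$$
\xi_n^2-(1+q_n)\xi_n+\tfrac1{12}(1+q_n)^2(3-q_n)=O(\eta_n).
$$
The root near $\xi$ is simple. Hence $\xi_n=g(q_n)+O(\eta_n)$, where $g(x)=\frac12(1+x)\big(1-\sqrt{x/3}\big)$. Substituting in (6), we find
$$
G(q_n,q_{n+1})=O(\eta_n+\eta_{n+1}),\qquad G(x,y):=g(x)+x^2g(y)-\tfrac12(1-x^2).
$$
We have $g(q)=\xi$, $G(q,q)=0$ and $|g'(q)|<0.01$. At $(q,q)$, therefore,
$$
G_x=g'(q)+2q\xi+q>0.44,\qquad|G_y|=q^2|g'(q)|<0.001 .
$$
For large $m$ it follows that
$$
|q_n-q|\le\tfrac12|q_{n+1}-q|+C(\eta_n+\eta_{n+1}).
$$
Now $q_n<\frac13$, and $|E|\le3k_l^4$ for every $l$ by (3). Hence $\sum\eta_n\le C$. Summing the last inequality over any finite range of indices gives $\sum|q_n-q|\le C$, which implies (b). $\square$

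We fix $m$ large enough for Lemma 7 and for Lemma 9 below. The *range* of a nonempty cascade is the interval $[\inf_nk_n,\,k_0]$. The next lemma shows that, up to bounded overlaps, each scale is used by only one incoming and one outgoing cascade.

**Lemma 8 (Ranges Barely Overlap).** *If the ranges of the incoming cascades of two non-overlapping windows both contain $[r,R]$, with $r>0$, then $R\le Cr$. The same holds for outgoing cascades.*

*Proof.* On each arc $[\sigma_n,\sigma_{n+1}]$ the curvature vanishes exactly once. The value of $\theta$ there, which we call a *turning value*, is $\pm(\frac12-\xi_n)k_n^2$. Successive turning values alternate in sign and strictly decrease in modulus. Between two of them $\theta$ is strictly monotone, and $\kappa^2$ is a continuous function of $\theta$ that vanishes at both ends.

Suppose that $R/r$ is large. Choose consecutive turning values $-x,\,y,\,-x'$ of the earlier cascade, with $y$ comparable to $rR$. Then choose consecutive turning values $X,\,-Z,\,X'$ of the later cascade with $X\ge y>X'$. All six are at least six arcs away from the ends of their cascades. There are two cases.

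* If $Z\le x$, compare the rise from $-x$ to $y$ with the fall from $X$ to $-Z$. Both cover $[-Z,y]$.
* If $Z>x$, compare the fall from $y$ to $-x'$ with the rise from $-Z$ to $X'$. Both cover $[-x',X']$.

In either case, one of the two functions $\kappa^2$ vanishes at one end of the common interval, and the other vanishes at the other end. By the intermediate value theorem, there are times $t_1<t_2$, one in each cascade, such that
$$
e^{i\theta(t_1)}=e^{i\theta(t_2)},\qquad\kappa(t_1)=-\kappa(t_2).
$$
Define a new curve whose tangent is $e^{i\theta(t_1+t_2-t)}$ on $[t_1,t_2]$ and $e^{i\theta(t)}$ elsewhere. Its tangent and curvature are continuous, and it has the same data and $|u|\le1$. So it is a minimizer.

By Lemma 2, the new curve coincides with the original one for the rest of the earlier cascade. But the next turning values of the original curve after $t_1$ decrease in modulus. Those of the new curve are turning values of the later cascade in reverse order, and they increase in modulus. This is a contradiction. $\square$

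## 4 Spline Approximation and Examples

### 4.1 Construction of the splines

We shall cut off the small arcs of each cascade and then restore the endpoint using four large arcs. The essential point is that an error in $Y$ costs only its square.

**Lemma 9 (Correction on Four Arcs).** *Let $\sigma_0,\dots,\sigma_4$ be the first five members of an incoming cascade, and put $R=k_0$. Suppose that $|\Delta Y|\le cR^3$ and $|\Delta J|\le cR^5$. Then $u$ can be replaced on $[\sigma_0,\sigma_4]$ by a control with four arcs and values $\pm\beta$, so that $\theta(\sigma_4)$ and $\kappa(\sigma_4)$ are unchanged, $Y$ and $J$ change by $\Delta Y$ and $\Delta J$, and*
$$
|\beta-1|\le C\big(|\Delta J|/R^5+(\Delta Y/R^3)^2\big).
$$

*Proof.* Work in the variables (5), with $\sigma=\sigma_0$. Multiply the control by $\beta$, and shift the three interior switching times by $y=(y_1,y_2,y_3)$. Let $\Phi(\beta,y)\in\mathbb R^4$ list the resulting changes in the terminal values of $\hat\theta$ and $\hat\theta'$, and in
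$$
\hat Y=\int R^{-2}\sin(R^2\hat\theta)\,ds,\qquad\hat J=\int R^{-4}\big(1-\cos(R^2\hat\theta)\big)\,ds .
$$
The map $\Phi$ depends smoothly on $(\beta,y)$, on the initial state, on the unperturbed switching times and on $R$, including $R=0$.

We claim that $D\Phi(1,0)$ is invertible for the model solution with $R=0$. A vector $(\beta',y')$ in its kernel produces a variation $w$ of $\hat\theta$ that vanishes, together with $w'$, at both ends. It satisfies $\int w=\int\hat\theta w=0$. Also $w''$ equals $\beta'u$ plus point masses $\pm2y_j'$ at the three switchings, where $\hat\psi=0$. Thus
$$
0=\int\hat\theta w=-\int\hat\psi\,w''=-\beta'\int|\hat\psi| ,
$$
so $\beta'=0$. Then $w$ is a multiple of the piecewise linear hat function with these three breakpoints. Since $\int w=0$, we get $w=0$ and $y'=0$. This proves the claim.

By Lemma 7(a), for large $m$ the inverse function theorem applies with absolute constants. It gives a solution of $\Phi(\beta,y)=(0,0,\Delta Y/R^3,\Delta J/R^5)$ with
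$$
|\beta-1|+|y|\le Cd,\qquad d:=|\Delta Y|/R^3+|\Delta J|/R^5 .
$$
Now let $w$ be the actual change in $\hat\theta$, so that $\|w\|_\infty\le Cd$. The new control equals $\beta u$ except on intervals of lengths $|y_j|$ adjacent to zeros of $\hat\psi$. Taylor's formula and two integrations by parts give
$$
\Delta J/R^5=-\int\hat\psi\,w''+O(d^2)=-(\beta-1)\int|\hat\psi|+O(d^2).
$$
Since $\int|\hat\psi|\ge c$, the estimate follows. $\square$

**Theorem 1 (Upper Bound).** *Let a minimizer of Problem (P) have total absolute curvature $K$. Then at least one of the following holds.*

*(i) The minimizer is a spline with at most $K/\pi+C$ arcs.*

*(ii) For every $\varepsilon\in(0,1]$, there is a feasible spline with at most $\gamma\ln(1/\varepsilon)+C$ arcs and $b\le(1+\varepsilon)b^*$.*

*Proof.* We may assume (1) and case (ii) of Lemma 5. Disregard cascades with fewer than five members, since their parts contain at most $C$ arcs. If no cascade remains, the minimizer has at most $C$ arcs.

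Otherwise let $R$ be the largest $k_0$ among the remaining cascades. By time reversal, assume that it belongs to an incoming one. Put
$$
r=c_1\varepsilon^{1/5}R ,
$$
where $c_1$ is a small absolute constant. In particular, we take it so small that $k_4>r$ in this cascade.

*Truncation.* In each incoming cascade that has a member with $k_n\le r$, let $\sigma_n$ be the first such member. On $I=[\sigma_n,\omega]$, replace $u$ by a control that equals $1$ on one subinterval and $-1$ elsewhere. Choose the length of the subinterval so as to preserve $\int_Iu$. Then choose its position so as to preserve $\int_Itu$. This is possible by continuity, because the two extreme positions minimize and maximize $\int_Itu$ among controls with $|u|\le1$ and the given integral.

The new control has at most three arcs on $I$, and it preserves $\theta(\omega)$ and $\kappa(\omega)$. Treat the outgoing cascades in the same way.

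By Lemma 6, each modified interval has length $O(r)$. Both the old and the new angle are $O(r^2)$ on it. There are at most $C$ such intervals, so $Y$ changes by $O(r^3)$ and $J$ by $O(r^5)$.

*Correction.* Cancel these changes by applying Lemma 9 to the cascade with $k_0=R$. The result is a feasible spline with $b\le\max\{1,\beta\}$, where
$$
|\beta-1|\le C\big((r/R)^5+(r/R)^6\big)\le\varepsilon
$$
if $c_1$ is small enough.

*Counting.* Apart from at most $C$ arcs, the spline has one arc for each cascade member with $k_n>r$. By Lemma 7(b), the number of such members in one cascade is at most $C+\Lambda/\ln(1/q)$. Here $\Lambda$ is the logarithmic length of the intersection of its range with $[r,R]$.

By Lemma 8, the values of $\Lambda$ for the incoming cascades add up to at most $\ln(R/r)+C$. The same is true for the outgoing ones. The number of arcs is therefore at most
$$
\frac{2\ln(R/r)}{\ln(1/q)}+C\le\gamma\ln\frac1\varepsilon+C .\qquad\square
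$$

### 4.2 Example 1: a drifting circle

**Theorem 2 (Lower Bound From Turning).** *For every integer $n\ge1$ and every $\varepsilon>0$, there are data with the following properties. Every minimizer has total absolute curvature $2\pi n$, and every feasible spline with $b\le(1+\varepsilon)b^*$ has at least $2n/(1+\varepsilon)$ arcs.*

*Proof.* Here the constants in $O(\cdot)$ may depend on $n$ and $\varepsilon$. For small $h>0$, take the data of the curve
$$
t_f=2\pi n,\qquad\theta(0)=0,\qquad\kappa(0)=1,\qquad u(t)=h\operatorname{sgn}\cos t .
$$
This curve has $\kappa(t_f)=1$ and $\theta(t_f)=2\pi n$, and it shows that $b^*\le h$.

Every feasible curve with $b\le(1+\varepsilon)h$ has $\kappa=1+O(h)$ and $\theta=t+O(h)$. For small $h$, its total absolute curvature is thus exactly $2\pi n$. Its centre of curvature $z+ie^{i\theta}/\kappa$ has derivative $-iue^{i\theta}/\kappa^2$. The tangents and curvatures at the two ends agree, so
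$$
|z_f-z_0|=\Big|\int_0^{t_f}u\,e^{it}dt\Big|+O(h^2).
$$
For the defining curve, the integral equals $4nh$. For a spline, each arc contributes at most $2(1+\varepsilon)h$ to its modulus. A spline with $N$ arcs therefore satisfies $4n\le2(1+\varepsilon)N+O(h)$. Since $N$ is an integer, the claim follows for small $h$. $\square$

### 4.3 Example 2: an almost straight transition

We say that $u$ *changes sign at least $n$ times* if there are $n+1$ successive intervals in which it takes alternating signs on sets of positive measure. The curvature then has at least $n$ local extrema. A spline with this property has at least $n+1$ arcs.

**Theorem 3 (Lower Bound From Accuracy).** *There is a nonempty open set of data $D$ with the following properties. The minimizer is unique and has total absolute curvature less than $1$. There is a constant $C_D$ such that, for $0<\varepsilon\le1$, the spirality of every feasible curve with $b\le(1+\varepsilon)b^*$ changes sign at least $\gamma\ln(1/\varepsilon)-C_D$ times.*

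*Proof. Step 1: a sufficient condition.* Let $\delta_1\le\delta$ be a small absolute constant. Consider a solution of (1) such that
$$
0.4<t_f<0.6,\qquad|\theta|<1,\qquad\max\nu<\delta_1,\qquad\theta(0)\ne0,\qquad\theta(t_f)\ne0 .\tag{7}
$$
Its total absolute curvature is less than $1$. We show that its data have the other stated properties.

Let $\tilde\theta=\theta+w$ be feasible for these data, with $w(0)=0$ and a control $\tilde u$ such that $|\tilde u|\le2$. Then $|\tilde\theta|<1$, so $w$ and $\dot w$ vanish at both ends. The two curves have the same $J$, and $\cos\ge\frac12$ on $[-1,1]$. Hence
$$
0\ge\int w\sin\theta+\tfrac14\int w^2=\int(|\psi|-\psi\tilde u)+\tfrac14\int w^2 .\tag{8}
$$
If $|\tilde u|\le1$, this forces $w=0$. Since $\psi\not\equiv0$, it follows that $b^*=1$ and that $\theta$ is the unique minimizer.

The whole interval $[0,t_f]$ is a window. By Lemma 6, its incoming and outgoing parts have length at most $C\delta_1$. For small $\delta_1$ they leave a line segment in the middle, on which $\nu=0$. Both parts are nonempty, because $\theta\neq0$ at the ends.

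The incoming part contains infinitely many zeros of $\psi$. Otherwise it would have a last arc, with $u=\pm1$ and $\theta=\frac12u(t-\omega)^2$. Since $\psi(\omega)=\dot\psi(\omega)=0$, the function $\psi$ would have the sign of $-u$ on that arc, contrary to (1). The same argument applies to the outgoing part, so both cascades are infinite.

Let $A_n$ be the $n$th arc of either cascade. By Lemma 7, $\int_{A_n}|\psi|\ge c_Dq^{5n}$ for some $c_D>0$. If $|\tilde u|\le1+\varepsilon$, then (8) gives
$$
\int|\psi|\,\big(1+\varepsilon-\tilde u\operatorname{sgn}\psi\big)\le\varepsilon\int|\psi| ,
$$
and the integrand on the left is nonnegative. If $\tilde u\psi\le0$ almost everywhere on $A_n$, it follows that $c_Dq^{5n}\le\varepsilon\int|\psi|$.

Therefore $\tilde u$ takes the sign of $\psi$ on a subset of positive measure of every $A_n$ with
$$
n<\frac{\ln(1/\varepsilon)}{5\ln(1/q)}-C_D .
$$
The sign of $\psi$ alternates along each cascade. Adding the contributions of the two cascades proves the required bound.

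*Step 2: a solution satisfying (7).* Let $t_f=\frac12$ and let $\alpha>0$ be small. Minimize $J$ subject to
$$
|u|\le1,\qquad\theta(0)=\theta(t_f)=\alpha,\qquad\kappa(0)=\kappa(t_f)=0 .
$$
A minimizer exists, and $|\theta|<1$. Pontryagin's principle gives a nonzero pair $(\lambda,\psi)$ with $\lambda\ge0$, $\ddot\psi=-\lambda\sin\theta$ and $u\psi=|\psi|$. The end conditions imply $\int u=\int tu=0$. If $\lambda=0$, then $\psi$ is affine and $\int|\psi|=\int\psi u=0$, which is impossible. So we may take $\lambda=1$, and (1) holds.

A competitor can bring $(\theta,\kappa)$ to $(0,0)$ in length $2\sqrt\alpha$, stay there, and return in the same length. Hence $J\le C\alpha^{5/2}$. For any $t$, Lemma 3 on an interval of length $\frac12\min\{\nu(t),t_f\}$ containing $t$ gives $J\ge c\min\{\nu(t),t_f\}^5$. Thus $\nu\le C\sqrt\alpha$ for small $\alpha$, and (7) holds. Fix such an $\alpha$, and let $D_0$ be the data of this curve $\theta$.

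*Step 3: openness.* Let $D_j\to D_0$. Use the control of $\theta$ from the initial state of $D_j$, adjusting the line segment to obtain the right length. Vary four arcs by $(\beta,y)$ as in Lemma 9. The Jacobian of the terminal values of $(\theta,\kappa,Y,J)$ with respect to $(\beta,y)$ is invertible at $D_0$, because $D\Phi$ is. The implicit function theorem gives $b^*(D_j)\le1+o(1)$.

By compactness and the uniqueness in Step 1, the angle functions of any minimizers for $D_j$ converge to $\theta$ in $C^1$, and $b^*(D_j)\to1$. Dilate them so that $b^*=1$, and normalize their multipliers by $|p|+|\psi(0)|+|\dot\psi(0)|=1$. Every subsequential limit of these multipliers is a multiplier of $\theta$. By Lemma 2, it is a positive multiple of $(1,\psi)$.

After rotations tending to the identity, we can therefore normalize to $p=1$. The functions $\nu$ then converge uniformly, and (7) holds for all large $j$. So Step 1 applies to all data near $D_0$. $\square$

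### 4.4 The worst-case number of arcs

**Theorem 4 (Number of Arcs).** *There is an absolute constant $C$ such that, for all $K\ge1$ and $0<\varepsilon\le1$,*
$$
\max\Big\{\frac{K}{\pi(1+\varepsilon)},\ \gamma\ln\frac1\varepsilon\Big\}-C\ \le\ N(K,\varepsilon)\ \le\ \max\Big\{\frac K\pi,\ \gamma\ln\frac1\varepsilon\Big\}+C .
$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, apply Theorem 3 to the fixed data $D_0$. If $K\ge2\pi$, apply also Theorem 2 with $n=\lfloor K/(2\pi)\rfloor$. If $K<2\pi$, the first term is absorbed in $C$. $\square$

**Remark 1 (Error for a Given Number of Arcs).** Let $b_N$ be the infimum of $b$ over feasible splines with at most $N$ arcs. Let $\Delta_N(K)$ be the supremum of $b_N/b^*-1$ over data with $b^*>0$ that admit a minimizer of total absolute curvature at most $K$, where $K\ge1$. Theorem 4 gives
$$
c\,q^{5N/2}\le\Delta_N(K)\le C\,q^{5N/2}\qquad\text{whenever }N\ge K/\pi+C .
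$$
Beyond this threshold, each further arc divides the worst-case error by $q^{-5/2}\approx34.7$ on average. Below it, Theorem 2 gives $1+\Delta_N(K)\ge(K/\pi-2)/N$, which is unbounded in $K$ for every fixed $N$. $\square$

**Remark 2 (Variants of the Problem).** The lower bounds persist under any constraint $|\kappa|\le a$ with $a>0$. One dilates the examples until their minimizers satisfy the constraint, which then only removes competitors. They also apply to the arc parametrization method of [8, Section 4.1.2], whose splines have $u\in\{-b,0,b\}$. Theorem 1 remains true when the end curvatures are free, since a minimizer then solves Problem (P) for its own end curvatures. $\square$

## 5 Conclusion

The classification in [8] cannot be sharpened to a fixed number of spirals, even at the price of an arbitrary constant factor in the objective. When the curvature is unconstrained and $\varepsilon K\le1$, the number of arcs needed in the worst case is $\max\{K/\pi,\gamma\ln(1/\varepsilon)\}$ up to an additive constant. This is one arc per half-turn or about $0.65$ arcs per decimal digit of accuracy, whichever is larger.

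Several questions remain open. Our constant $C$ comes from a compactness argument and has not been computed. When $\varepsilon K$ is large, the two bounds may differ by a factor of about $1+\varepsilon$. The splines of Theorem 1 may use two different nonzero values of $|\dot\kappa|$, so we have not proved the upper bound for the narrower class $u\in\{-b,0,b\}$. Finally, the upper bound does not cover an active curvature constraint, where circular boundary arcs may change the coefficient of $K$.
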